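# Cliques and colorings in the graph of the s-t-cut dominant

Claude

*Autonomous unpublished manuscript*

**Abstract** The vertices and bounded edges of the dominant of the s-t-cut polytope form a graph on the minimal s-t-cuts. For a connected undirected network $G$, we show that the clique number of this graph equals the length $\ell$ of a longest s-t-path. Its chromatic number is at most $2^{\ell-1}$, and it can be as large as $2^{\lfloor \ell/2\rfloor}$. Among networks for which $G+st$ is 3-connected, this lower bound is tight up to a factor of $2\ell$.

**Keywords** Cuts · Polyhedral combinatorics · Chromatic number · Treedepth

**Mathematics Subject Classification** 90C57 · 90C35 · 05C15 · 05D10

## 1 Introduction

Every minimal s-t-cut of a network is a minimum cut for some cone of capacity vectors. These cones tile the nonnegative orthant. Two of them share a wall exactly when the two cuts are adjacent vertices of $P^{\uparrow}_{s\text{-}t\text{-cut}}$, the dominant of the s-t-cut polytope. Skutella and Weber [13] determined when this happens. We ask how many cuts can be pairwise adjacent, and whether that many colors suffice to give adjacent cuts different colors.

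For undirected networks the first number is the length of a longest s-t-path. That many colors suffice if the network is series-parallel or has a Hamiltonian s-t-path. In general the number of colors is still bounded by a function of the clique number, however large the network is. But this function is necessarily exponential.

**Notation** Except in Sect. 3.3, $G=(V,E)$ is a connected simple undirected graph with distinct nodes $s$ and $t$. We write $G+st$ for $G$ with the edge $st$ added if it is missing. Paths are simple, and the length of a path is its number of edges. The maximum length of an s-t-path in $G$ is denoted by $\ell$. A node set is *connected* if it is nonempty and induces a connected subgraph. A *block* of a graph is a bridge or a maximal 2-connected subgraph. The letters $\omega$ and $\chi$ stand for the clique number and the chromatic number.

**The graph of the polyhedron** The dominant of the s-t-cut polytope is

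$$P^{\uparrow}_{s\text{-}t\text{-cut}}=\Big\{x\in\mathbb R^E_+ \;\Big|\; \sum_{e\in P}x_e\ge 1 \text{ for every s-t-path } P\Big\}.$$

Let $\Gamma(G)$ be the graph formed by its vertices and bounded edges. Call $X\subseteq V$ a *shore* if $s\in X$, $t\notin X$, and both $X$ and $V\setminus X$ are connected. By [13, Corollary 1], the vertices of $\Gamma(G)$ are the incidence vectors of the minimal s-t-cuts, and these are the cuts $\delta(X)$ of the shores. We identify each vertex with its shore. By [13, Theorem 1], two shores are adjacent if and only if they can be named $X$ and $Y$ so that

$$X\subsetneq Y \quad\text{and}\quad Y\setminus X \text{ is connected.} \tag{1}$$

The blocker of $P^{\uparrow}_{s\text{-}t\text{-cut}}$ is the dominant $P^{\uparrow}_{s\text{-}t\text{-path}}$ of the s-t-path polytope, whose vertices are the s-t-paths. Two distinct paths are adjacent if and only if they share an initial segment and a final segment, possibly single nodes, and have no other node in common [12, Sect. 13.1a].

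**Results from the literature** Criterion (1) first appeared in the work of Garg and Vazirani [7] on an extended formulation of the minimum cut problem. Bondarenko and Nikolaev [3] studied the analogous cones for the global minimum cut problem on a complete graph. They showed that the clique number there is linear in the number of nodes.

Chromatic numbers have been studied for other polytopes. For example, the graph of the Birkhoff polytope has exponential chromatic number [9], while that of the associahedron can be colored with logarithmically many colors [1]. We know of no earlier result on either parameter for $\Gamma(G)$ with $G$ arbitrary.

Our upper bounds use treedepth [10] and the argument with which Briański, Joret, Majewski, Micek, Seweryn and Sharma [4] bound the treedepth of a 2-connected graph by its circumference. Our lower bound uses minimal idempotent ultrafilters, a method known from Ramsey theory [2, 8].

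**Our contribution** In Sect. 2 we prove that $\omega(\Gamma(G))=\ell$. The same statement holds with paths and cuts exchanged. Thus the clique number of each polyhedron in the blocking pair is the largest support size of a vertex of the other.

Section 3 contains the main results. In Sect. 3.1 we show that $\chi(\Gamma(G))\le 2^{\ell-1}$, and that $\chi(\Gamma(G))\le \ell\,2^{\lceil \ell/2\rceil}$ if $G+st$ is 3-connected. In Sect. 3.2 we construct, for every $d\ge2$, a network with $G+st$ 3-connected such that

$$\omega(\Gamma(G))=2d \qquad\text{and}\qquad \chi(\Gamma(G))=2^d .$$

In these networks, even the minimum cuts for one positive capacity vector need exponentially many colors. The networks are trees with $s$ and $t$ joined to every node. Our proof does not estimate their size.

The base of the exponential growth is therefore exactly $\sqrt2$ in the 3-connected case. For arbitrary undirected networks we only place it between $\sqrt2$ and $2$. Section 3.3 shows what carries over to directed networks.

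## 2 Cliques

We begin with the cut polyhedron.

**Lemma 1** *The clique number of $\Gamma(G)$ is $\ell$.*

*Proof* By (1), a clique is a chain of shores $X_1\subsetneq\dots\subsetneq X_k$. Put $Z_0:=X_1$, $Z_k:=V\setminus X_k$, and $Z_i:=X_{i+1}\setminus X_i$ for $0<i<k$. Each set $Z_i$ and each union $Z_{i-1}\cup Z_i$ is a shore, the complement of a shore, the difference of two adjacent shores, or $V$. All these sets are therefore connected. Choose an edge between $Z_{i-1}$ and $Z_i$ for $i=1,\dots,k$. Linking these edges by paths inside the sets $Z_i$ gives an s-t-path of length at least $k$.

Conversely, extend a longest s-t-path to a spanning tree. Deleting the $i$th edge of the path splits the tree into a shore $X_i$ and its complement. For $i<j$ we have $X_i\subsetneq X_j$, and $X_j\setminus X_i$ spans a subtree. Hence $X_1,\dots,X_\ell$ is a clique. □

Next we turn to the blocker.

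**Lemma 2** *The maximum number of pairwise adjacent vertices of $P^{\uparrow}_{s\text{-}t\text{-path}}$ is the maximum size of a minimal s-t-cut.*

*Proof* Given a shore $X$, fix spanning trees of $G[X]$ and $G[V\setminus X]$. Each edge of $\delta(X)$ extends through these trees to an s-t-path, and any two of these paths are adjacent.

Conversely, let $P_1,\dots,P_k$ be pairwise adjacent, with $k\ge2$. Let $Q_i$ be the longest initial segment of $P_i$ that is also an initial segment of some $P_j$ with $j\ne i$. Let $e_i$ be the edge following $Q_i$ on $P_i$.

Suppose that a path $P_m$ contains a node $v$ of $Q_i$. We claim that $P_m$ agrees with $P_i$ up to $v$. Otherwise adjacency forces $P_m$ to agree from $v$ onwards with both $P_i$ and $P_j$, which gives $P_i=P_j$. In particular, $v$ lies on $Q_m$.

It follows that the connected sets

$$S:=\bigcup_i V(Q_i)\qquad\text{and}\qquad T:=\bigcup_i \big(V(P_i)\setminus V(Q_i)\big)$$

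are disjoint. Each $e_i$ joins $S$ to $T$. These edges are distinct, because $e_i=e_m$ with $i\neq m$ would make $P_i$ and $P_m$ agree beyond $Q_i$. Now grow $S$ and $T$ to a partition of $V$ into two connected sets. The resulting minimal cut contains $e_1,\dots,e_k$. □

Together the two lemmas give a symmetric statement.

**Theorem 1** *For a connected undirected graph, the clique number of the graph of each of $P^{\uparrow}_{s\text{-}t\text{-cut}}$ and $P^{\uparrow}_{s\text{-}t\text{-path}}$ equals the largest number of nonzero entries in a vertex of the other.*

## 3 Colorings

By (1), a series composition of two networks yields the join of their graphs $\Gamma$, and a parallel composition yields the Cartesian product. In the first case $\chi$ and $\ell$ both add. In the second case both take the maximum [11]. Hence $\chi(\Gamma(G))=\ell$ for two-terminal series-parallel networks. We now examine how far other networks can depart from this equality.

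### 3.1 Upper bounds

The *treedepth* $\operatorname{td}(H)$ of a graph $H$ is the least $d\ge0$ for which the nodes can be labeled from $\{1,\dots,d\}$ so that every connected set has a unique node of largest label. Treedepth does not increase when nodes are deleted, and it is the maximum of the treedepths of the components.

**Lemma 3** *For every $Z\subseteq V\setminus\{s,t\}$,*

$$\chi(\Gamma(G))\le(|Z|+1)\,2^{\operatorname{td}(G-Z-s-t)}.$$

*Proof* Fix an optimal labeling of $G-Z-s-t$. The color of a shore $X$ records $|X\cap Z|$ and, for each label, the parity of the number of nodes of $X$ with that label. Let $X$ and $Y$ satisfy (1). If $Y\setminus X$ meets $Z$, the first entries differ. Otherwise some label occurs exactly once in $Y\setminus X$, and the parities for this label differ. □

Taking $Z=V\setminus\{s,t\}$ gives $\chi(\Gamma(G))\le|V|-1$. So $\chi(\Gamma(G))=\ell$ whenever $G$ has a Hamiltonian s-t-path. For other networks we have to bound treedepth in terms of $\ell$.

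**Observation 1** *Let $U\subseteq V(H)$, and suppose that each component of $H-U$ has at most one neighbor in $U$. Then $\operatorname{td}(H)\le\operatorname{td}(H[U])+\operatorname{td}(H-U)$. In particular, $\operatorname{td}(H)\le\operatorname{td}(H-v)+1$ for every node $v$.*

*Proof* Label $H[U]$ and $H-U$ optimally, and shift the labels of $U$ above all others. A path between two nodes of $U$ cannot leave $U$. Hence a connected set that meets $U$ does so in a connected set. □

Let $B$ be a block of a connected graph $H$. For $w\in V(B)$, let $H_w$ be the component of $H-E(B)$ that contains $w$, and put $h_w:=\operatorname{td}(H_w-w)$. The graphs $H_w$ partition the nodes of $H$. For $r\in V(B)$, the graph $H-H_r$ is a component of $H-r$. Every component of $H-r$ arises in this way from a block containing $r$. Observation 1 gives

$$\operatorname{td}(H-H_r)\le\operatorname{td}(B-r)+\max_{w\in V(B-r)}h_w . \tag{2}$$

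The next lemma is essentially the argument of [4]. We prove it in the form needed here.

**Lemma 4** *Let $H$ be a connected graph with at least two nodes, and let $r\in V(H)$. There is a nonempty set $L\subseteq V(H)\setminus\{r\}$ such that*

(i) *$L$ has exactly one neighbor outside $L$, and*

(ii) *every node of $L$ is joined to $r$ by a path of length at least $\operatorname{td}(H-r)$.*

*If $H$ is a single block, one can take $L=V(H)\setminus\{r\}$.*

*Proof* We use induction on the number of nodes. The case of two nodes is clear.

Suppose that $H$ is 2-connected, and let $u\ne r$. Apply the induction hypothesis to $H-r$ and the node $u$, and call the resulting set $L'$. By (i) and 2-connectivity, $r$ has a neighbor in $L'$. This gives a $u$-$r$-path of length at least $\operatorname{td}(H-r-u)+1\ge\operatorname{td}(H-r)$, as required.

Now suppose that $H$ has several blocks. Choose a block $B$ containing $r$ with $\operatorname{td}(H-H_r)=\operatorname{td}(H-r)$, and let $w$ attain the maximum in (2). By induction, every node of $B-r$ is joined to $r$ by a path in $B$ of length at least $\operatorname{td}(B-r)$. If $h_w=0$, take $L=V(B-r)$. Otherwise take the set that the induction hypothesis provides for $H_w$ and $w$, and concatenate the paths at $w$. In both cases (i) holds, and (ii) follows from (2). □

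**Lemma 5** *If every node of $G$ lies on an s-t-path, then $\operatorname{td}(G-s-t)\le\ell-1$.*

*Proof* We may assume that $|V|\ge3$. Apply Lemma 4 to the connected graph $G-s$ and the node $t$. An s-t-path through a node of $L$ contains two distinct neighbors of $L$ outside $L$. By (i), one of them is $s$. By (ii), there is then an s-t-path of length at least $\operatorname{td}(G-s-t)+1$. □

For complete graphs Lemma 5 is tight. Under 3-connectivity, however, deleting a single path halves the bound.

**Lemma 6** *Let $G+st$ be 3-connected, and let $P$ be a longest s-t-path in $G$. Then $\operatorname{td}(G-V(P))\le\lceil\ell/2\rceil$.*

*Proof* Number the nodes of $P$ consecutively by $0,\dots,\ell$, and note that $\ell\ge2$. Let $H$ be a component of $G-V(P)$, and put $\tau:=\operatorname{td}(H)$. We show that $\ell\ge2\tau-1$. We may assume that $\tau\ge2$.

We first locate a central block of $H$. For every node $r$, some component of $H-r$ has treedepth at least $\tau-1$. Among all $r$ and all such components, choose a component with fewest nodes. Write it as $H-H_r$ for a block $B$. By minimality, $h_w\le\tau-2$ for all $w\in V(B-r)$.

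By (2), some $u\in V(B-r)$ satisfies

$$h_u\ge\tau-1-\operatorname{td}(B-r).$$

Since $\operatorname{td}(H-u)\ge\tau-1>h_u$, we have $\operatorname{td}(H-H_u)\ge\tau-1$. Applying (2) again, we find $v\in V(B-u)$ with

$$h_v\ge\tau-1-\operatorname{td}(B-u).$$

Put $h:=\min\{h_u,h_v\}$ and $y:=\operatorname{td}(B)-1$. Then

$$h\ge\tau-2-y,\qquad\text{and}\qquad h\ge\tau-2\ \text{ if $B$ is a bridge.} \tag{3}$$

An *exit from* $w\in V(B)$ is a path from $w$ to a node of $P$ all of whose nodes but the last lie in $H_w$. It is *long* if its length is at least $h+1$. By Lemma 4, any two nodes of $B$ are joined in $B$ by a path of length at least $y$. Suppose that two exits, of lengths $j$ and $j'$, start at different nodes and end at different nodes $a$ and $a'$. Joined through $B$, they can replace the segment of $P$ between $a$ and $a'$. Since $P$ is longest,

$$|a-a'|\ge j+y+j'. \tag{4}$$

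*Claim* If $h\ge1$ or $B$ is a bridge, then each of $u$ and $v$ has long exits to at least two nodes of $P$.

Let $w\in\{u,v\}$. If $h_w\ge1$, let $L$ be the set given by Lemma 4 for $H_w$ and $w$. Otherwise $B$ is a bridge, and we let $L:=\{w\}$. In both cases $L$ has only one neighbor in $H-L$. As $G+st$ is 3-connected and $P$ has at least three nodes, $L$ has at least two neighbors on $P$. Every node of $L$ is reached from $w$ by a path in $H_w$ of length at least $h_w$. This proves the claim.

If $B$ is a bridge, choose long exits from $u$ and $v$ with different ends. Then (3) and (4) give $\ell\ge2(h+1)+1\ge2\tau-1$.

Now let $B$ have at least three nodes. We look for three exits with ends $a_1<a_2<a_3$ such that at least two are long, and the start of the middle one differs from the starts of the other two. If their lengths are $j_1,j_2,j_3$, then (3) and (4) give

$$\ell\ge j_1+2j_2+j_3+2y\ge 2h+4+2y\ge2\tau .$$

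By Menger's theorem there are three disjoint exits. If $h=0$, they have the required properties. So let $h\ge1$, and let $D_u$ and $D_v$ be the sets of ends of the long exits from $u$ and $v$. By the claim, each has at least two elements.

One of the three disjoint exits starts outside $\{u,v\}$. Let $b$ be its end. If $D_u\setminus\{b\}$ and $D_v\setminus\{b\}$ have distinct representatives, we are done.

Otherwise $D_u=D_v=\{a,b\}$ for some $a$. One of the three disjoint exits ends at a node $c\notin\{a,b\}$. By symmetry we may assume that it does not start at $v$. If $c$ lies between $a$ and $b$, add the long exits from $v$ to $a$ and $b$. If not, add the long exit from $v$ to the middle one of the three ends, and the long exit from $u$ to the remaining end. □

We can now state the upper bounds.

**Theorem 2** *Every connected undirected graph $G$ satisfies $\chi(\Gamma(G))\le2^{\ell-1}$. If $G+st$ is 3-connected, then also $\chi(\Gamma(G))\le\ell\,2^{\lceil\ell/2\rceil}$.*

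*Proof* Let $V'$ be the set of nodes that lie on s-t-paths. It is the node set of the block of $G+st$ containing $st$. Each component of $G-V'$ has exactly one neighbor in $V'$, and it lies on the same side as this neighbor in every minimal cut. Hence $X\mapsto X\cap V'$ is an isomorphism from $\Gamma(G)$ to $\Gamma(G[V'])$. The first bound now follows from Lemma 5 and Lemma 3 with $Z=\emptyset$.

For the second bound, use Lemma 6 and let $Z$ consist of the $\ell-1$ inner nodes of $P$. □

For 3-connected planar networks the gap is at most polynomial.

**Corollary 1** *If $G+st$ is planar and 3-connected, then $\chi(\Gamma(G))=O(\ell^{\log_2 3})$.*

*Proof* Chen and Yu [5] proved that a 3-connected planar graph on $n$ nodes has a cycle of length $\Omega(n^{\log_3 2})$. Joining $s$ and $t$ to such a cycle by disjoint paths and following the longer arc gives $\ell=\Omega(|V|^{\log_3 2})$. Now use $\chi(\Gamma(G))\le|V|-1$. □

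### 3.2 Lower bounds

We describe an operation that doubles the chromatic number while adding only two to $\ell$. It rests on a Ramsey-type lemma. A *line* in $A^n$ is a set obtained by fixing all coordinates but one and letting that coordinate range over $A$.

**Lemma 7** *Let $A$ and $B$ be nonempty finite sets, and let $R\subseteq A\times B$ be the edge set of a connected bipartite graph on the disjoint union of $A$ and $B$. For every $k$, the following holds for all sufficiently large $n$. If $f:A^n\to\{1,\dots,k\}$ and $g:B^n\to\{1,\dots,k\}$ satisfy*

$$f(a_1,\dots,a_n)\ne g(b_1,\dots,b_n)\quad\text{whenever }(a_i,b_i)\in R\text{ for all }i, \tag{5}$$

*then there are lines $\Lambda\subseteq A^n$ and $\Lambda'\subseteq B^n$ with $f(\Lambda)\cap g(\Lambda')=\emptyset$.*

The proof uses three standard facts on the Stone–Čech compactification $\beta W$ of a discrete semigroup $W$; see [8, Chaps. 2–4].

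(a) The set $W$ is dense in $\beta W$, and its product extends to a semigroup operation on $\beta W$. The map $q\mapsto qr$ is continuous for every $r\in\beta W$, and $q\mapsto wq$ is continuous for every $w\in W$.

(b) Every map from $W$ to a finite set extends continuously to $\beta W$. Every homomorphism $W\to W'$ extends to a continuous homomorphism $\beta W\to\beta W'$.

(c) There is an idempotent $p\in\beta W$ such that $p(\beta W)p$ is a group with identity $p$.

*Proof of Lemma 7* If the statement holds for one $n$, it holds for all larger $n$: fix the additional coordinates at an edge of $R$. So assume that there is a counterexample for every $n$. Together these define maps $f$ and $g$ on the semigroups $A^+$ and $B^+$ of nonempty words over $A$ and $B$.

Let $W$ be the semigroup of nonempty words over $R$. Let $\pi_1:W\to A^+$ and $\pi_2:W\to B^+$ be the letterwise projections. Extend $f,g,\pi_1,\pi_2$ by (b). By (5) and density,

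$$f(\pi_1(q))\ne g(\pi_2(q))\qquad\text{for all }q\in\beta W. \tag{6}$$

Choose $p$ as in (c), and put $p_i:=\pi_i(p)$. The image $M$ of $p(\beta W)p$ under $q\mapsto(\pi_1(q),\pi_2(q))$ is a group with identity $(p_1,p_2)$. For $a\in A$ and $b\in B$ write

$$\hat a:=p_1\,a\,p_1,\qquad \check b:=p_2\,b\,p_2 .$$

If $(a,b)\in R$, then $(\hat a,\check b)$ is the image of $p\,(a,b)\,p$ and so belongs to $M$.

Whenever $(x,y)$, $(x',y)$ and $(x',y')$ belong to $M$, so does

$$(x,y)\,(x',y)^{-1}\,(x',y')=(x,y').$$

Applying this along paths of the connected graph $R$ shows that $(\hat a,\check b)\in M$ for *all* $a\in A$ and $b\in B$. By (6),

$$f(\hat a)\ne g(\check b)\qquad\text{for all }a\in A,\ b\in B. \tag{7}$$

It remains to return to finite words. The finitely many maps $q\mapsto f(\pi_1(q)\,a\,p_1)$ and $q\mapsto g(\pi_2(q)\,b\,p_2)$ are continuous by (a). They are therefore constant on a common neighborhood of $p$. Choose $u\in W$ in this neighborhood. The maps $q\mapsto f(\pi_1(u)\,a\,\pi_1(q))$ and $q\mapsto g(\pi_2(u)\,b\,\pi_2(q))$ are continuous as well. In the same way we obtain $w\in W$ with

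$$f(\pi_1(u)\,a\,\pi_1(w))=f(\hat a),\qquad g(\pi_2(u)\,b\,\pi_2(w))=g(\check b)$$

for all $a$ and $b$. As $a$ and $b$ vary, the words on the left form lines in $A^n$ and $B^n$, where $n=|u|+1+|w|$. By (7) these lines have no color in common. This contradicts the choice of the counterexample for $n$. □

For a rooted tree $K$, let $G_K$ be the network obtained by joining two new nodes $s$ and $t$ to all nodes of $K$. Then $\{s\}\cup Y$ is a shore for every $Y\subseteq V(K)$. We thus regard $\Gamma(G_K)$ as the graph on all subsets of $V(K)$, with adjacency given by (1). Let $K^{(n)}$ be the rooted tree in which a new root is joined to the roots of $n$ copies of $K$.

**Lemma 8** *For every rooted tree $K$ and all sufficiently large $n$,*

$$\chi(\Gamma(G_{K^{(n)}}))\ge2\,\chi(\Gamma(G_K)).$$

*Proof* Let $r$ be the root of $K$, and let both $A$ and $B$ be the family of all subsets of $V(K)$. Put $(a,b)\in R$ if $a=b$, or if $a\subsetneq b$ and $b\setminus a$ is a connected set containing $r$.

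We check that $R$ is connected. A *move* adds or removes a connected set containing $r$. Since $R$ contains all pairs $(a,a)$, it suffices to show that a sequence of moves can change the membership of any one node $v$ and of no other. We use induction on the depth of $v$. First change the proper ancestors of $v$, one at a time, until all of them have the same membership as $v$. Then add or remove the whole path from $r$ to $v$. Finally restore the ancestors.

Let $k:=2\chi(\Gamma(G_K))-1$, take $n$ as in Lemma 7, and suppose that $\Gamma(G_{K^{(n)}})$ has a proper $k$-coloring. The sets without the new root form a copy of $A^n$, and those containing it form a copy of $B^n$. Let $f$ and $g$ be the two restrictions of the coloring.

If $(a_i,b_i)\in R$ for all $i$, then the two corresponding sets are nested, and their difference is connected through the new root. Hence (5) holds. Lemma 7 gives two lines with disjoint sets of colors. Each line induces a copy of $\Gamma(G_K)$, so more than $k$ colors are used. This is a contradiction. □

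The argument also works inside one bounded face. Let $\Sigma(K)$ be the graph on the stable sets of $K$ in which two sets are adjacent if their symmetric difference is connected. This is the graph of the stable set polytope of $K$ [6]. Let $\Sigma^\circ(K)$ be the subgraph induced by the stable sets that avoid the root.

**Observation 2** *There are positive capacities on $G_K$ for which the minimum s-t-cuts induce a copy of $\Sigma(K)$ in $\Gamma(G_K)$.*

*Proof* Direct the edges of $G_K$ away from $s$, towards $t$, and within $K$ from even depth to odd depth. Let the capacity of an edge be the number of directed s-t-paths through it. This number is positive.

The capacity of a cut is the total number of times that these paths cross it. The cut of $\{s\}\cup Y$ is therefore minimum if and only if each path crosses it once. This holds exactly when every node of odd depth in $Y$ has all its tree neighbors in $Y$.

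Taking the symmetric difference with the set of nodes of even depth maps these sets $Y$ bijectively to the stable sets of $K$. For two such sets $Y$ and $Y'$, no edge joins $Y\setminus Y'$ to $Y'\setminus Y$. So they are adjacent by (1) if and only if their symmetric difference is connected. The bijection preserves symmetric differences. □

**Lemma 9** *For every rooted tree $K$ and all sufficiently large $n$,*

$$\chi(\Sigma(K^{(n)}))\ge\chi(\Sigma(K))+\chi(\Sigma^\circ(K))\qquad\text{and}\qquad\chi(\Sigma^\circ(K^{(n)}))\ge\chi(\Sigma(K)).$$

*Proof* The second inequality holds because the stable sets of one copy of $K$ avoid the new root.

For the first, let $A$ consist of the stable sets of $K$ that avoid its root $r$, and let $B$ consist of all stable sets of $K$. Put $(a,b)\in R$ if $a=b$, or if their symmetric difference is a connected set containing $r$. The stable sets of $K^{(n)}$ with the new root form $A^n$, and those without it form $B^n$. Every proper coloring satisfies (5), and the lines induce copies of $\Sigma^\circ(K)$ and $\Sigma(K)$. As in Lemma 8, it remains to show that $R$ is connected.

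Here a *move* passes from one stable set to another by flipping a connected set that contains $r$. Exactly one of the two sets avoids $r$, so a move is an edge of $R$. Since $R$ contains $(a,a)$ for every $a\in A$, it suffices to link all stable sets by moves. We prove by induction on $j$ that two stable sets are linked if they agree on all nodes of depth at least $j$. This is clear for $j\le1$.

Assume the statement for some $j\ge1$. Let $a$ be a stable set containing a node $v_j$ of depth $j$, and let $r=v_0,v_1,\dots,v_j$ be the path to it. By induction we can replace the nodes of $a$ of depth less than $j$ by $v_{j-2},v_{j-4},\dots$. Now flip the path together with all children of $v_{j-1}$ that lie in $a$. The result is stable. It has fewer nodes of depth $j$ and the same nodes of greater depth.

Repeating this and using the induction hypothesis once more, we link any stable set to its subset of nodes of depth greater than $j$. This proves the statement for $j+1$. □

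Iterating the construction gives the main result. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 3** *For every $d\ge2$ there is an undirected graph $G$ such that $G+st$ is 3-connected,*

$$\omega(\Gamma(G))=2d,\qquad\text{and}\qquad\chi(\Gamma(G))=2^d .$$

*Moreover, $P^{\uparrow}_{s\text{-}t\text{-cut}}$ has a bounded face whose graph has chromatic number at least $F_{d+2}$.*

*Proof* Let $T_1$ be a single node, and let $T_i:=T_{i-1}^{(n_i)}$, where $n_i\ge2$ is large enough for Lemmas 8 and 9. Put $G:=G_{T_d}$. Deleting two nodes of $G+st$ leaves either the tree $T_d$ or a graph with a node adjacent to all others. So $G+st$ is 3-connected.

A longest path of $T_d$ has $2d-1$ nodes. Hence $\ell=2d$, and Lemma 1 gives the clique number.

The graph $\Gamma(G_{T_1})$ is a single edge, so Lemma 8 gives $\chi(\Gamma(G))\ge2^d$. Labeling the nodes of depth $i$ by $d-i$ shows that $\operatorname{td}(T_d)\le d$. Lemma 3 then gives equality.

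Finally, $\chi(\Sigma(T_1))=2$ and $\chi(\Sigma^\circ(T_1))=1$. Lemma 9 yields $\chi(\Sigma(T_d))\ge F_{d+2}$. By Observation 2, $\Sigma(T_d)$ is the graph of the optimal face for a positive capacity vector, and such a face is bounded. □

Attaching one more node to a leaf of $T_d$ raises $\ell$ to $2d+1$ and does not lower the chromatic number. With Theorem 2 we obtain the following.

**Corollary 2** *Let $\ell\ge4$. Among the undirected graphs $G$ with $G+st$ 3-connected and $\omega(\Gamma(G))=\ell$, the largest value of $\chi(\Gamma(G))$ lies between $2^{\lfloor\ell/2\rfloor}$ and $\ell\,2^{\lceil\ell/2\rceil}$.*

### 3.3 Directed graphs

In this section $D$ is a directed graph in which every node lies on a directed s-t-path. Let $G$ be its underlying simple graph, and let $\Gamma(D)$ be the graph of its s-t-cut dominant.

**Lemma 10** *The graph $\Gamma(D)$ is isomorphic to a subgraph of $\Gamma(G)$.*

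*Proof* For a minimal s-t-cut $C$ of $D$, let $X_C$ be the set of nodes reachable from $s$ in $D-C$. This set is connected in $G$, and it determines $C$.

Let $v\notin X_C$. A directed path from $s$ to $v$ leaves $X_C$ for the last time through an edge of $C$. By [13, Corollary 2], the head of this edge reaches $t$ outside $X_C$. Hence $V\setminus X_C$ is connected in $G$, and $X_C$ is a shore.

If $C$ and $C'$ are adjacent in $\Gamma(D)$, then $X_C$ and $X_{C'}$ are nested and have a connected difference, by [13, Lemmas 4 and 5]. So they are adjacent in $\Gamma(G)$. □

Thus the upper bounds survive if $\ell$ is measured in the underlying graph. They fail if only directed paths are counted.

**Theorem 4** *Let $D$ be a directed graph in which every node lies on a directed s-t-path, and let $\ell$ be the length of a longest s-t-path in its underlying graph. Then $\omega(\Gamma(D))\le\ell$ and $\chi(\Gamma(D))\le2^{\ell-1}$. For every $d\ge2$ there is an acyclic such graph, with all directed s-t-paths of length at most three, for which $\omega(\Gamma(D))=2d$ and $\chi(\Gamma(D))=2^d$.*

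*Proof* The bounds follow from Lemmas 1 and 10 and Theorem 2.

For the examples, orient the graph $G$ of Theorem 3 as in the proof of Observation 2. The result $D$ is acyclic, and its directed paths have length at most three. Every tree node $z$ has the edges $(s,z)$ and $(z,t)$. Hence the shores of $G$ correspond bijectively to the minimal cuts of $D$.

Let $X$ and $Y$ satisfy (1), let $C$ and $C'$ be their cuts in $D$, and put $Z:=Y\setminus X$. Consider the bipartite graph that joins $e\in C\setminus C'$ to $e'\in C'\setminus C$ whenever $D[Z]$ has a directed path from the head of $e$ to the tail of $e'$. By [13, Lemma 7], $C$ and $C'$ are adjacent if this graph is connected.

In this graph, $(s,z)$ is joined to $(z,t)$ for every $z\in Z$. It is also joined to $(z',t)$ for every edge $(z,z')$ of $D[Z]$. Since $Z$ is connected, all these elements lie in one component. Every other element has its head or tail in $Z$ and is therefore joined to one of them.

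Thus $\Gamma(D)\cong\Gamma(G)$, and Theorem 3 applies. □

We do not know whether $\chi(\Gamma(D))\le2^{O(\omega(\Gamma(D)))}$ holds for all directed graphs.

## References

1. Addario-Berry, L., Reed, B., Scott, A., Wood, D.R.: A logarithmic bound for the chromatic number of the associahedron. Preprint (2018)
2. Bergelson, V., Furstenberg, H., Hindman, N., Katznelson, Y.: An algebraic proof of van der Waerden's theorem. Enseign. Math. **35**, 209–215 (1989)
3. Bondarenko, V., Nikolaev, A.: On graphs of the cone decompositions for the min-cut and max-cut problems. Int. J. Math. Math. Sci. **2016** (2016)
4. Briański, M., Joret, G., Majewski, K., Micek, P., Seweryn, M.T., Sharma, R.: Treedepth vs circumference. Combinatorica **43**, 659–664 (2023)
5. Chen, G., Yu, X.: Long cycles in 3-connected graphs. J. Combin. Theory Ser. B **86**, 80–99 (2002)
6. Chvátal, V.: On certain polytopes associated with graphs. J. Combin. Theory Ser. B **18**, 138–154 (1975)
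7. Garg, N., Vazirani, V.V.: A polyhedron with all s-t cuts as vertices, and adjacency of cuts. Math. Program. **70**, 17–25 (1995)
8. Hindman, N., Strauss, D.: Algebra in the Stone–Čech Compactification, 2nd edn. De Gruyter, Berlin (2012)
9. Kane, D., Lovett, S., Rao, S.: The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes. SIAM J. Comput. **48**, 1425–1435 (2019)
10. Nešetřil, J., Ossona de Mendez, P.: Tree-depth, subgraph coloring and homomorphism bounds. European J. Combin. **27**, 1022–1041 (2006)
11. Sabidussi, G.: Graphs with given group and given graph-theoretical properties. Canad. J. Math. **9**, 515–525 (1957)
12. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
13. Skutella, M., Weber, A.: On the dominant of the s-t-cut polytope: Vertices, facets, and adjacency. Math. Program. Ser. B (2010). doi:10.1007/s10107-010-0373-7
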